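# Non-Uniform Robust Safety of Polynomial Systems Is $\Sigma^1_1$-Complete and May Admit No Computable Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is robustly safe if it remains safe under all perturbations bounded by some continuous positive function of the state, called a margin. For continuous dynamics, and initial and unsafe sets with disjoint closures, this property is known to be equivalent to the existence of a continuously differentiable barrier function. We show that the equivalence cannot be made effective, even for polynomial differential equations on $\mathbb R^{69}$ with rational coefficients whose initial and unsafe sets are balls. The parameter sets on which rational polynomial families are robustly safe, with respect to two rational balls, are exactly the $\Sigma^1_1$ sets. Hence deciding robust safety is $\Sigma^1_1$-complete, and such a parameter set need not be Borel, whereas for constant margins it is always $F_\sigma$. Moreover, there is a robustly safe system of this kind for which no margin, and no barrier function certifying robust safety, is computable or even hyperarithmetical. The construction relies on the safety region being unbounded.

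## 1 Introduction

Let a system be modeled by the differential inclusion
$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n,\tag{1}$$
and let $X_o$ and $X_u$ be its initial and unsafe sets. The system is safe if no solution leads from $X_o$ to $X_u$. Barrier functions [3] prove this without solving (1), by providing an invariant sublevel set that separates the two sets.

Since safety can be destroyed by arbitrarily small perturbations, Maghenem, Ghanbarpour and Saoud [1] call $\Sigma$ *robustly safe* if
$$\Sigma_\epsilon:\quad \dot x\in F(x)+\epsilon(x)\mathbb B\tag{2}$$
is safe for some continuous $\epsilon:\mathbb R^n\to\mathbb R_{>0}$. They distinguish this notion from *uniform* robust safety, in which $\epsilon$ is constant and which was the subject of earlier converse theorems [4, 5, 6]. The two notions agree when $\mathbb R^n\setminus X_u$ is bounded. Sufficient barrier conditions for both are given in [1], where their necessity is left open. Maghenem and Ghanbarpour [2] then proved necessity for robust safety, when $F$ is continuous and $X_o$ and $X_u$ have disjoint closures. Under these assumptions, a certificate always exists. The remaining question is whether it can be found, or even written down.

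The literature suggests some optimism. For constant perturbations on compact domains, robust safety is semidecidable [7, 8, 9], and a related notion has a complete proof calculus on bounded horizons [10]. On unbounded domains, polynomial systems simulate Turing machines [11], and Lyapunov stability of polynomial systems is also undecidable [12]. These are reductions from the halting problem, and they do not exclude that every robustly safe system has a computable barrier function. Higher degrees of unsolvability are known for discontinuous systems with Zeno executions [13].

In this paper, we determine the exact complexity of robust safety for polynomial differential equations whose initial and unsafe sets are rational balls. Our contributions are as follows.

- First, every $\Sigma^1_1$ subset of $\mathbb R^p$ is the set of robustly safe parameters of a rational polynomial family on $\mathbb R^{3p+66}$, all of whose members are safe (Theorem 1).
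- Second, no other sets occur. Robust safety is therefore $\Sigma^1_1$-complete and is not a Borel property of the coefficients, while uniform robust safety lies in the second level of the arithmetical hierarchy (Theorem 2).
- Third, some rational polynomial system on $\mathbb R^{69}$ is robustly safe, although no barrier function certifying this fact and no margin is computable. Access to the halting problem, or to all true statements of first-order arithmetic, does not help (Theorem 3).

The lower bounds apply, a fortiori, to differential inclusions.

Several ingredients are classical. State-dependent tolerances appear in Hurley's work on noncompact chain recurrence [14]. Replacing a function quantifier by a growth condition is a standard device of recursion theory; see [15]. Testing Diophantine equations with trigonometric functions goes back to Richardson [16], and auxiliary variables are commonly used to make a vector field polynomial [11, 12]. What is new, to our knowledge, is a mechanism that turns the decay of the margin at infinity into a quantifier over functions.

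Section 2 contains preliminaries, Section 3 recalls the safety notions, and Section 4 motivates the construction. The main results are in Section 5 and are illustrated in Section 6. Auxiliary lemmas are proved in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $e_1$ for the first basis vector, and $\mathrm i$ for the imaginary unit. We identify $\mathbb C$ with $\mathbb R^2$. Scalar functions act on vectors componentwise. For $\gamma\in\mathbb N^{\mathbb N}$, we let $\gamma|j:=(\gamma(0),\dots,\gamma(j-1))$.

## 2 Preliminaries

### 2.1 Perturbed Solutions

A *bound* on an open set $\Omega$ is a continuous function $\epsilon:\Omega\to\mathbb R_{>0}$. An *$\epsilon$-solution in $\Omega$* of a vector field $g$ is an absolutely continuous curve $\phi$ in $\Omega$, defined on a compact interval, with $|\dot\phi-g(\phi)|\le\epsilon(\phi)$ almost everywhere.

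We use two elementary facts. If $\dot\phi\in\lambda(t)\,(g(\phi)+\epsilon(\phi)\mathbb B)$ with $\lambda$ continuous and positive, then $\phi$ is an $\epsilon$-solution after a change of time. Also, a positive continuous function on a closed set extends to a bound on the whole space, by Tietze's theorem applied to its logarithm.

### 2.2 Tools from Computability Theory

A subset of $\mathbb R^p$ is *effectively open* if it is the union of a computably enumerable (c.e.) family of open balls with rational centers and radii.

**Definition 1 ($\Sigma^1_1$ set).** A set $A\subset\mathbb R^p$ is $\Sigma^1_1$ if there are sets $U_\sigma\subset\mathbb R^p$, indexed by the finite sequences $\sigma$ of natural numbers and effectively open uniformly in $\sigma$, such that
$$\alpha\in A\iff\exists\gamma\in\mathbb N^{\mathbb N}\ \ \forall j\in\mathbb N:\ \alpha\notin U_{\gamma|j}.\tag{3}$$

Taking unions over prefixes, we may assume that $U_\sigma\subset U_{\sigma'}$ whenever $\sigma'$ extends $\sigma$.

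Complements of $\Sigma^1_1$ sets are called $\Pi^1_1$. A subset of $\mathbb N$ is *hyperarithmetical* if it is both $\Sigma^1_1$ and $\Pi^1_1$. By coding, this term also applies to subsets of $\mathbb Q^n$ and to functions on $\mathbb N$. A condition is *arithmetical* if it is built from effectively open conditions by Boolean operations and quantifiers over integers. The following facts can be found in [18, Chapters 3 and 4].

- **D1.** A set defined by "there exists $Q\subset\mathbb N$" followed by an arithmetical condition is $\Sigma^1_1$.
- **D2.** The analytic (Souslin) subsets of $\mathbb R^p$ are exactly the sections of $\Sigma^1_1$ sets obtained by fixing additional real coordinates, and one such coordinate suffices. Some $\Sigma^1_1$ subset of $\mathbb R$ is not Borel.
- **D3.** There is a $\Sigma^1_1$-complete set $S\subset\mathbb N$, that is, a $\Sigma^1_1$ set to which every $\Sigma^1_1$ subset of $\mathbb N$ reduces computably. It is not $\Pi^1_1$.
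- **D4.** The hyperarithmetical sets include the computable sets, the halting problem and the first-order theory of $\mathbb N$. They are closed under arithmetical definitions.
- **D5 (Kleene).** If $\mathcal R(k,Q)$ is arithmetical, then the set of $k\in\mathbb N$ such that $\mathcal R(k,Q)$ holds for some hyperarithmetical $Q$ is $\Pi^1_1$.

We also need Sun's form of the Davis–Putnam–Robinson–Matiyasevich theorem.

- **D6.** For every c.e. set $E\subset\mathbb Z^k$, there is an integer polynomial $D$ such that $\mu\in E$ if and only if $D(\mu,\mu'')=0$ for some $\mu''\in\mathbb Z^{11}$.

For subsets of $\mathbb N$, this is [17, Theorem 1.1(i) and (1.1)]. The general case follows by composing with an injective polynomial $\mathbb Z^k\to\mathbb N$, built from $a\mapsto2a^2+a$ and $(a,b)\mapsto(a+b)^2+a$.

## 3 Robust-Safety Notions and Their Certificates

**Definition 2 (Robust safety [1]).** A *margin* is a bound $\epsilon$ on $\mathbb R^n$ such that no solution to $\Sigma_\epsilon$ leads from $X_o$ to $X_u$. The system is *robustly safe* if it has a margin, and *uniformly robustly safe* if it has a constant one.

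**Definition 3 (Certifying function).** Let $B:\mathbb R^n\to\mathbb R$ and $K:=\{x:B(x)\le0\}$. We say that $B$ *certifies robust safety* if $X_o\subset K$, $K\cap X_u=\emptyset$, and $K$ is forward invariant for $\Sigma_\epsilon$ for some bound $\epsilon$.

This is the weakest condition in [1, Theorem 1], and it requires no regularity of $B$. The invariance follows from either infinitesimal condition of that theorem. In particular, it holds if $B$ is continuously differentiable and
$$\langle\nabla B(x),\eta\rangle<0\qquad\forall\eta\in F(x),\ \forall x\in\partial K.\tag{4}$$

From now on, $F=\{f\}$ with $f$ polynomial. The sets $X_o$ and $X_u$ are disjoint *rational balls*, that is, closed balls with rational centers and positive rational radii. In this setting, [1, Theorem 1] and [2, Theorem 2] show that robust safety is equivalent to the existence of a continuously differentiable $B$ that satisfies (4), with $B\le0$ on $X_o$ and $B>0$ on $X_u$.

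A *polynomial family* is a system
$$\Sigma^\alpha:\quad\dot x=f(\alpha,x),\qquad\alpha\in\mathbb R^p,$$
with $f$ polynomial in $(\alpha,x)$, together with two such balls that do not depend on $\alpha$. It is *rational* if $f$ has rational coefficients. Its *robust-safety set* is the set of $\alpha$ for which $\Sigma^\alpha$ is robustly safe.

## 4 Motivation

**Example 1 (Using a margin).** In the self-triggered scheme of [1, Example 1], the sampling times are chosen so that the sampling error stays below a margin. To run the scheme, one must compute a positive lower bound on some margin. Likewise, to use a barrier function, one must evaluate it. The converse theorem gives the existence of both objects, but no algorithm for either.

**Example 2 (A slit measures the margin).** Consider $\dot x=(1,0)$ on the plane with the slit $\{x_1=0,\ x_2\le0\}$ removed, so that solutions running into the slit stop there. Given a nonempty $I\subset(0,1]$, start from the points $(-1,-\delta)$, $\delta\in I$, and let $\{x_1\ge1\}$ be unsafe. This system is always safe. If $\inf I>0$, a small constant is a margin. If $\inf I=0$, there is no margin. Indeed, every bound has a positive minimum on $[-1,-\frac12]\times[-1,1]$, which suffices to lift some solution over the tip of the slit.

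Suppose now that there are infinitely many slits, receding to infinity. Each solution starts far away and must pass finitely many of them to become unsafe. Choosing $\epsilon$ amounts to choosing, for every $k$, a threshold depth beyond which the $k$-th slit cannot be passed. Robust safety then says that *there is a sequence of thresholds such that every solution is stopped at some slit*. This is the quantifier pattern of (3).

## 5 Main Results

**Theorem 1.** *Let $p\ge1$, let $A\subset\mathbb R^p$ be $\Sigma^1_1$, and let $n:=3p+66$. There is a rational polynomial family $\Sigma^\alpha$ on $\mathbb R^n$, with $X_o=\rho\mathbb B$ for some rational $\rho\in(0,1)$ and $X_u=3e_1+\mathbb B$, that has the following properties.*

- **P11.** *$\Sigma^\alpha$ is robustly safe if and only if $\alpha\in A$.*
- **P12.** *For every $\alpha$ and every $R>0$, there is a constant $\epsilon>0$ such that no solution to $\Sigma^\alpha_\epsilon$ contained in $R\mathbb B$ leads from $X_o$ to $X_u$. In particular, every $\Sigma^\alpha$ is safe.*

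The proof has three steps. Proposition 1 realizes the sequence of slits from Example 2. Proposition 2 supplies the required initial states from a neighborhood of a single point. Finally, Lemma 4 in the Appendix sends the slits to infinity, which gives a polynomial system on all of $\mathbb R^n$.

A *word* is a sequence of integers $a=(k_0,\dots,k_J)$, called its *letters*, with $J\ge1$, $k_0=4$ and $k_{j+1}\ge k_j+2$. Given $N:\mathbb N\to\mathbb N$, the word is *$N$-sparse* if $k_{j+1}>N(k_j)$ for all $j<J$. By Lemma 1 in the Appendix, there are uniformly effectively open sets $U^a\subset\mathbb R^p$ such that
$$\alpha\in A\iff\exists N:\ \alpha\notin U^a\text{ for every $N$-sparse word }a.\tag{5}$$

### 5.1 A System That Tests Sparsity

Let $s=(u,\nu,\zeta,\kappa)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^6$, and define
$$g_1(s):=(-\nu u,\ 0,\ -\mathrm i\nu u\zeta,\ \mathrm i\kappa),\qquad \Omega_1:=\mathbb R^6\setminus\{\operatorname{Im}\kappa=0,\ \operatorname{Im}\zeta\le0\}.$$
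For a word $a$ with last letter $m$, let $\xi_a:=1+\sum_j2^{-k_j}\in(1,\frac{13}{12})$ and
$$s_a(\ell)=(u_a,\nu_a,\zeta_a,\kappa_a)(\ell):=\Big(\pi\xi_a2^\ell,\ \frac{\ln2}{\pi},\ e^{\mathrm i\pi\xi_a2^\ell},\ e^{-\mathrm i\pi\ell}\Big).$$
We call $\ell(t):=m-\frac12-\frac t\pi$ the *level* at time $t$. The curve $t\mapsto s_a(\ell(t))$ solves $\dot s=g_1(s)$, and $\operatorname{Im}\kappa_a$ vanishes exactly at integer levels.

Let $G(\ell):=\exp(110\cdot2^\ell)$, and let $O_a$ be the open ball with center $c_a:=s_a(m-\frac12)$ and radius $2^{-m-3}/G(m)$. These balls are effectively open uniformly in $a$. Finally, let
$$S_f:=\{|u|\le5,\ |\nu|\le1,\ |\zeta|=1,\ \kappa=-\mathrm i\}.$$

**Proposition 1.**

*(a) For every $N$, there is a bound $\epsilon_N$ on $\mathbb R^6$ with the following property. If an $\epsilon_N$-solution of $g_1$ in $\Omega_1$ leads from $O_a$ to $\{u\le10\}$, then $a$ is $N$-sparse.*

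*(b) For every bound $\epsilon_1$ on $\Omega_1$, there is $N$ with the following property. For every $N$-sparse word $a$, there is an $\epsilon_1$-solution $\chi:[-1,t_a]\to\Omega_1$ of $g_1$, with $t_a>1$, that is unperturbed on $[-1,1]$ and satisfies $\chi(0)=c_a$ and $\chi(t_a)\in S_f$.*

*Proof.* For an integer $1\le k<m$, let $\theta_k:=\sum_{k_j>k}2^{k-k_j}\in(0,\frac23)$. Modulo $2$, the number $2^k\xi_a$ equals $1+\theta_k$ if $k$ is a letter of $a$, and $\theta_k$ otherwise. Hence
$$\operatorname{Im}\zeta_a(k)=\sin\pi\theta_k>0\qquad\text{if $k$ is not a letter.}\tag{6}$$
If $k$ is a letter and $k'$ is the next one, then
$$2^{k-k'}\le\theta_k\le\tfrac43\,2^{k-k'}\le\tfrac13,\qquad \operatorname{Im}\zeta_a(k)=-\sin\pi\theta_k\le-2^{k-k'+1}.\tag{7}$$

To prove (a), choose a continuous nonincreasing $\beta:\mathbb R_{\ge0}\to\mathbb R_{>0}$ that decays so fast that
$$\pi\int_{k-1}^\infty G(\ell)\beta(\ell)\,d\ell\le2^{-N(k)-3}\qquad\text{for all integers }k\ge1.$$
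Let $\epsilon_N(s):=\beta(|s|)$. Consider an $\epsilon_N$-solution $\phi$ with $\phi(0)\in O_a$, and let $\Delta(t):=|\phi(t)-s_a(\ell(t))|$.

For $\ell\ge0$, the points of $s_a(\ell)+\mathbb B$ satisfy
$$\ell\le u\le4.41\cdot2^\ell,\qquad|\nu|\le1.23,\qquad|\zeta|\le2.$$
On this ball, therefore, $\epsilon_N\le\beta(\ell)$, and the Jacobian of $g_1$ has norm at most $24\cdot2^\ell$. As long as $\Delta\le1$ and $\ell(t)\ge0$, we get
$$\dot\Delta\le24\cdot2^{\ell(t)}\Delta+\beta(\ell(t)).$$
Since $24\pi/\ln2<110$, an error made at level $\ell'$ is amplified by at most $G(\ell')$. Gronwall's inequality gives
$$\Delta(t)\le2^{-m-3}+\pi\int_{\ell(t)}^\infty G(\ell')\beta(\ell')\,d\ell'.\tag{8}$$
The right-hand side is less than $1$, so (8) holds whenever $\phi(t)$ is defined and $\ell(t)\ge0$.

Suppose that $a$ has consecutive letters $k<k'$ with $k'\le N(k)$, and let $\eta:=2^{-k'-2}$. By (8), $\Delta\le\eta$ at all levels $\ell\ge k-1$. At these levels, $u\ge8\pi-1>10$. Thus, if $\phi$ reaches $\{u\le10\}$, it first traverses the levels $[k-\eta,k+\eta]$.

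At the two ends of this interval, $\operatorname{Im}\kappa_a$ has opposite signs and modulus $\sin\pi\eta\ge2\eta$. So $\operatorname{Im}\kappa$ vanishes along $\phi$ at some level $\ell$ in between. At that level,
$$|\zeta_a(\ell)-\zeta_a(k)|\le\pi\xi_a2^k(2^\eta-1)\le2^{k+2}\eta=2^{k-k'}.$$
By (7), $\phi$ then satisfies $\operatorname{Im}\zeta\le-2^{k-k'+1}+2^{k-k'}+\eta<0$. Hence $\phi$ does not stay in $\Omega_1$, which proves (a).

To prove (b), let $\delta_k>0$ be the minimum of $\epsilon_1$ on the compact set
$$C_k:=\{|u|\le2^{k+3},\ |\nu|\le1,\ |\zeta|=|\kappa|=1,\ |\operatorname{Im}\kappa|\ge\tfrac12\}\subset\Omega_1.$$
Choose $N$ with $2^{k+4-N(k)}\le\delta_k$ for all $k$, and let $a$ be $N$-sparse.

Define a continuous function $\psi(\ell)$ as follows. For each letter $k<m$, it equals $2\pi\theta_k$ on $[k-\frac14,k+\frac14]$, vanishes at $k\pm\frac12$, and is affine on the two intervals in between. Elsewhere it is zero. For $-1\le t\le t_a:=\pi(m-1)$, let $\chi(t)$ be $s_a(\ell(t))$ with its $\zeta$-component multiplied by $e^{-\mathrm i\psi(\ell(t))}$.

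The integer levels traversed are $1,\dots,m-1$. At a letter $k$, the phase of $\zeta$ is now $\pi-\pi\theta_k$ modulo $2\pi$, so $\operatorname{Im}\zeta>0$. At the other integer levels, (6) applies. Thus $\chi$ stays in $\Omega_1$.

Since the equation for $\zeta$ is linear in $\zeta$, we have $|\dot\chi-g_1(\chi)|=|\frac d{dt}\psi(\ell(t))|$. This quantity vanishes except when $\frac14\le|\ell-k|\le\frac12$ for a letter $k<m$. There, $\chi\in C_k$, and (7) gives
$$|\dot\chi-g_1(\chi)|=8\theta_k\le2^{k+4-k'}\le\delta_k.$$
So $\chi$ is an $\epsilon_1$-solution, and it is unperturbed for $t<\pi$. It ends at level $\frac12$, where $u=\sqrt2\,\pi\xi_a<5$ and $\kappa=-\mathrm i$. ∎

### 5.2 Supplying the Initial States

The set $O:=\bigcup_aU^a\times O_a\subset\mathbb R^p\times\mathbb R^6$ is effectively open. Let $r:=p+19$. Lemma 2 in the Appendix provides real polynomials $L(W)\ge2$ and $T(\alpha,s,W,y)$, where $W\in\mathbb R^r$ and $y\in\mathbb C^r$. They have rational coefficients, $T$ has degree at most two in $\alpha$, and the following hold.

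- **T1.** If $(\alpha,s)\in O$, then $T(\alpha,s,W^*,0)<0$ for some nonzero $W^*\in2\pi\mathbb Z^r$.
- **T2.** If $T(\alpha,s,W,y)<0$ and $L(W)\,|y-2(e^{\mathrm iW}-1)|\le1$, then $(\alpha,s)\in O$.

Let $z=(\tau,W,y,s)\in\mathbb R^{3r+7}$ and $\Lambda:=1+|W|^2$. Let $g$ be the polynomial vector field given by
$$\begin{aligned}\dot\tau&=\Lambda\tau(1-\tau),&\dot W&=-\Lambda\tau W,\\ \dot y_j&=\Lambda\big(\mathrm iW_j(1+\tau y_j)-(1-\tau)y_j\big),\qquad&\dot s&=\tau g_1(s),\end{aligned}\tag{9}$$
which we consider on the open set
$$\Omega^\alpha:=\{z:s\in\Omega_1\}\setminus\{\tau=\tfrac12,\ T(\alpha,s,W,y)\ge0\}.$$

Informally, while $\tau=0$, the perturbation can choose any $s$ and any $W$. The slit at $\tau=\frac12$ checks that $W$ witnesses $(\alpha,s)\in O$. Afterwards $W$ decays, so that a margin can no longer exploit its size.

On $\{\tau<1\}$, let $w:=W/(1-\tau)$ and $Y(\tau,w):=(e^{\mathrm i\tau w}-1)/\tau$. The function $Y$ extends smoothly to $\tau=0$, with $Y(0,w)=\mathrm iw$. Direct differentiation along (9) gives
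$$\dot w=0,\qquad\frac d{dt}(y_j-Y_j)=\Lambda\big(\mathrm i\tau W_j-(1-\tau)\big)(y_j-Y_j).\tag{10}$$
Hence $V(z):=L(w/2)^2\,|y-Y(\tau,w)|^2$ satisfies
$$\langle\nabla V,g\rangle=-2\Lambda(1-\tau)V.\tag{11}$$

Let $z_o$ be the point with $\tau=0$, $W=0$, $y=0$ and $s=(0,0,0,\mathrm i)$. It belongs to the open set $Z_o:=\{\tau<\frac12,\ V<1\}$. Let also
$$Z_u:=\{\tau>\tfrac12,\ u\le10\},\qquad \mathcal C:=\{(\tau,W,y):0.9\le\tau\le1,\ |W|\le1,\ |y_j|\le3\ \ \forall j\}.$$

**Proposition 2.** *Fix $\alpha\in\mathbb R^p$.*

*(a) For every $N$, there is a bound $\epsilon$ on $\Omega^\alpha$ with the following property. If an $\epsilon$-solution of $g$ in $\Omega^\alpha$ leads from $Z_o$ to $Z_u$, then its $s$-component visits $O_a$ for some $N$-sparse word $a$ with $\alpha\in U^a$.*

*(b) For every bound $\epsilon$ on $\Omega^\alpha$, there is $N$ with the following property. If $\alpha\in U^a$ for some $N$-sparse word $a$, then an $\epsilon$-solution of $g$ in $\Omega^\alpha$ leads from $z_o$ to $\mathcal C\times S_f$.*

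*Proof.* For (a), apply Lemma 3 twice: to $V$ on $\{\tau\le\frac12\}$, using (11), and to $2-2\tau$ on the whole space. Let $\epsilon$ be the minimum of the two resulting bounds and of $\epsilon_N(s)/2$, where $\epsilon_N$ comes from Proposition 1(a).

Consider an $\epsilon$-solution in $\Omega^\alpha$ from $Z_o$ to $Z_u$, and let $t_1$ be the first time at which $\tau=\frac12$. At that time, $V\le1$ and $w=2W$, so $L(W)|y-2(e^{\mathrm iW}-1)|\le1$. Moreover, $T<0$ because the solution lies in $\Omega^\alpha$. By T2, there is a word $a$ with $\alpha\in U^a$ and $s(t_1)\in O_a$.

After $t_1$, we have $\tau\ge\frac12$, and hence $\dot s\in\tau\,(g_1(s)+\epsilon_N(s)\mathbb B)$. After a change of time, $s$ is an $\epsilon_N$-solution of $g_1$ in $\Omega_1$ from $O_a$ to $\{u\le10\}$. By Proposition 1(a), $a$ is $N$-sparse.

For (b), note that $\mathcal C\times\Omega_1\subset\Omega^\alpha$. Hence
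$$\epsilon_1(s):=\min\{\epsilon(\tau,W,y,s):(\tau,W,y)\in\mathcal C\}$$
is a bound on $\Omega_1$. Take $N$ from Proposition 1(b). Given an $N$-sparse word $a$ with $\alpha\in U^a$, take $\chi$ from the same statement. Take $W^*$ from T1 applied to $(\alpha,c_a)$, and note that $|W^*|\ge2\pi$.

Let $(\tau,W,y)$ solve the first three equations of (9) with value $(\frac12,W^*,0)$ at $t=0$. Since $Y(\frac12,2W^*)=0$, (10) gives
$$W=2(1-\tau)W^*,\qquad y=Y(\tau,2W^*).$$
This solution is defined on $\mathbb R$, and $\tau$ increases strictly from $0$ to $1$. From $\frac d{dt}|W|=-\tau|W|(1+|W|^2)$, we obtain
$$\vartheta(t):=\int_0^t\tau=\frac12\ln\frac{1+|W(t)|^{-2}}{1+|W^*|^{-2}}.$$
Thus $\vartheta$ increases from a limit greater than $-1$ to $+\infty$. When $\vartheta\ge1$, we have $|W|\le1$, then $1-\tau\le1/(4\pi)$, and then $|y_j|\le2/\tau\le3$. That is, $(\tau,W,y)\in\mathcal C$.

Let $z(t):=(\tau(t),W(t),y(t),\chi(\vartheta(t)))$ for all $t$ with $\vartheta(t)\le t_a$. This curve meets $\{\tau=\frac12\}$ only at $t=0$, where $T<0$, so it stays in $\Omega^\alpha$. It solves (9) exactly while $\vartheta\le1$. Afterwards,
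$$|\dot z-g(z)|\le\tau\epsilon_1(s)\le\epsilon(z).$$
The curve ends in $\mathcal C\times S_f$.

It remains to reach this curve from $z_o$. As $t\to-\infty$, $z(t)$ converges to a point $z_-$ of
$$\mathcal E:=\{\tau=0,\ y=\mathrm iW,\ s\in\Omega_1\}\subset\Omega^\alpha.$$
The set $\mathcal E$ is a connected manifold of equilibria of $g$, and it contains $z_o$. A smooth path in $\mathcal E$ from $z_o$ to $z_-$, traversed slowly enough, is an $\epsilon$-solution. Since $g(z_-)=0$, so is the segment from $z_-$ to $z(t)$, traversed in unit time, when $t$ is sufficiently negative. Concatenating the three curves proves (b). ∎

*Proof of Theorem 1.* Apply Lemma 4 to $g$ with
$$b_1:=\operatorname{Im}\kappa,\quad T_1:=-\operatorname{Im}\zeta,\qquad b_2:=2\tau-1,\quad T_2:=\frac{\tau\,T}{1+|\alpha|^2}.$$
The open set $\Omega$ of that lemma is then $\Omega^\alpha$. We obtain a vector field $\hat g$ in the variables $(z,v)\in\mathbb R^{3r+9}=\mathbb R^n$, a set $M$, and a map $\bar v$. By (13), $\hat g$ is affine in $(T_2,\nabla_zT_2)$. Hence $(1+|\alpha|^2)\hat g$ is polynomial in $(\alpha,z,v)$ with rational coefficients. The extra factor is a constant change of time.

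Next, we choose coordinates. Since $T$ has degree at most two in $\alpha$, the function $T/(1+|\alpha|^2)$ is bounded on compact sets of $z$, uniformly in $\alpha$. This has two consequences.

- We have $\bar v(z_o)=(1,1)$, and a neighborhood of $(z_o,1,1)$ that does not depend on $\alpha$ lies in $M\cap(Z_o\times\mathbb R^2)$.
- On $\mathcal C\times S_f$ we have $|b_j|\ge0.8$, so $\bar v_j=\big(\sqrt{T_j^2+b_j^2}+T_j\big)/b_j^2$ is bounded there, uniformly in $\alpha$.

Let $x_1:=3\tau$ and $x_2:=u/10$. Let $x_3,\dots,x_n$ be the remaining coordinates of $(z,v)-(z_o,1,1)$, divided by a large integer. We choose this integer so that $|(x_3,\dots,x_n)|\le\frac12$ at all points $(z,\bar v(z))$ with $z\in\mathcal C\times S_f$, for every $\alpha$. At such points, $|x-3e_1|^2\le0.3^2+0.5^2+0.5^2<1$.

Let $f(\alpha,\cdot)$ be $(1+|\alpha|^2)\hat g$ written in the coordinates $x$. For a small rational $\rho>0$ and every $\alpha$, we have
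$$\begin{gathered}(z_o,\bar v(z_o))\in X_o\subset M\cap(Z_o\times\mathbb R^2),\\ \{(z,\bar v(z)):z\in\mathcal C\times S_f\}\subset X_u\subset Z_u\times\mathbb R^2.\end{gathered}\tag{12}$$
An invertible affine map changes the size of perturbations by at most a constant factor. We may therefore argue with $\hat g$ in the variables $(z,v)$.

For every $N$, Proposition 2(a), Lemma 4(a) and (12) give a bound $\hat\epsilon_N$ on $\mathbb R^n$ with the following property.

$(\star)$ Along every $\hat\epsilon_N$-solution from $X_o$ to $X_u$, the component $s$ visits $O_a$ for some $N$-sparse word $a$ with $\alpha\in U^a$.

If $\alpha\in A$, take $N$ from (5). By $(\star)$, $\hat\epsilon_N$ is a margin.

Conversely, let $\hat\epsilon$ be a margin. Lemma 4(b) gives a bound $\epsilon$ on $\Omega^\alpha$, and Proposition 2(b) then gives a function $N$. If $\alpha\in U^a$ for an $N$-sparse word $a$, these two statements and (12) produce an $\hat\epsilon$-solution from $X_o$ to $X_u$, which is impossible. Hence $\alpha\in A$ by (5). This proves P11.

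For P12, let $N$ be the constant $\lceil10R\rceil$. The last letter $m$ of an $N$-sparse word $a$ exceeds $10R$, and $u\ge m$ on $O_a$. On the other hand, $u\le10R$ on $R\mathbb B$. By $(\star)$, no $\hat\epsilon_N$-solution contained in $R\mathbb B$ leads from $X_o$ to $X_u$. Since $\hat\epsilon_N$ has a positive minimum on $R\mathbb B$, P12 follows. ∎

**Remark 1.** By P12, robust safety never fails for this family on a bounded part of the state space. The question is only whether the tolerances available on the bounded parts can be chosen simultaneously.

### 5.3 Exact Complexity and Noncomputable Certificates

For the matching upper bound, we replace barrier functions by sets of rational points. Let $R$ and $h$ be positive integers. A pair $(q,q')$ of points of $\mathbb Q^n\cap R\mathbb B$ is an *$(R,h)$-step* if, for some rational $t>0$,
$$\Big|\frac{q'-q}{t}-f(x)\Big|<\frac1h\qquad\text{for all $x$ in the segment }[q,q'].$$
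A set $Q\subset\mathbb Q^n$ is a *rational certificate* if it contains $X_o\cap\mathbb Q^n$, is disjoint from $X_u$, and for every $R$ there is $h(R)$ such that no $(R,h(R))$-step leads from $Q$ to its complement.

**Proposition 3.**

*(a) If $B$ certifies robust safety, then $\{q\in\mathbb Q^n:B(q)\le0\}$ is a rational certificate.*

*(b) If $Q$ is a rational certificate with associated function $h$, then there is a margin that is at least $1/h^*(R)$ on $R\mathbb B$ for every $R$, where $h^*(R):=2\max_{1\le R'\le R+4}h(R')$.*

*(c) If a margin is at least $1/h(R)$ on $R\mathbb B$ for every $R$, then the points reachable from $X_o\cap\mathbb Q^n$ by finite chains of $(R,h(R))$-steps, with $R$ arbitrary at each step, form a rational certificate.*

*Proof.* If $\epsilon\ge1/h$ on $R\mathbb B$, then an $(R,h)$-step, traversed in time $t$, is a solution to $\Sigma_\epsilon$. This gives (a) and (c).

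For (b), let $\epsilon(x)$ equal $1/h^*(j)$ when $|x|=j\in\mathbb N$, and let it be affine in $|x|$ in between. Then $\epsilon$ has the stated lower bound, and $\epsilon(x)\le1/(2h(R))$ whenever $R\le|x|+3$.

Suppose that a solution $\phi$ to $\Sigma_\epsilon$ leads from $X_o$ to $X_u$. Cut it into finitely many pieces of diameter less than $\frac12$. To a piece starting at $x$, assign $R:=\lceil|x|\rceil+1$. The piece lies in the interior of $R\mathbb B$, and $\epsilon\le1/(2h(R))$ along it. Since $\phi$ is bounded, only finitely many values of $R$ can occur. Hence, if the cut is fine enough, $f$ varies by less than $1/(4h(R))$ on the convex hull of each piece.

The velocity of a chord is the average of $\dot\phi$ over its piece. It is therefore within $3/(4h(R))$ of $f$ at every point of the chord. Move the vertices and durations slightly to rational values, keeping the first vertex in $X_o$ and the last in $X_u$. This gives a chain of $(R,h(R))$-steps from $Q$ to its complement, a contradiction. ∎

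**Theorem 2.** *For polynomial systems whose initial and unsafe sets are disjoint rational balls, the following hold.*

- **P21.** *The robust-safety sets of rational polynomial families are exactly the $\Sigma^1_1$ sets. Those of polynomial families with real coefficients are exactly the analytic sets. In particular, some rational one-parameter family on $\mathbb R^{69}$ has a non-Borel robust-safety set.*
- **P22.** *Deciding robust safety from rational data is $\Sigma^1_1$-complete. This already holds for one fixed family on $\mathbb R^{69}$ with input $\alpha\in\mathbb N$. The same is true of deciding whether some continuously differentiable $B$, with $B\le0$ on $X_o$ and $B>0$ on $X_u$, satisfies (4).*
- **P23.** *The parameters for which a polynomial family is uniformly robustly safe form an $F_\sigma$ set. For rational data, uniform robust safety is a $\Sigma^0_2$ property.*

*Proof.* By Proposition 3(b) and (c), robust safety is equivalent to the existence of a rational certificate. In a rational family, being an $(R,h)$-step is an effectively open condition on $\alpha$, uniformly in all the data. Hence "$Q$ is a rational certificate" is arithmetical, and robust safety is $\Sigma^1_1$ by D1.

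Together with Theorem 1, this proves the first claim of P21. The other two follow from D2, with real coefficients treated as fixed values of additional parameters.

For P22, apply Theorem 1 to the set $S\subset\mathbb N\subset\mathbb R$ of D3. The claim about $B$ follows from the equivalence recalled in Section 3.

For P23, the proof of Proposition 3 with constant $h$ shows the following. Uniform robust safety holds if and only if there is an integer $h$ such that no finite chain of $(R,h)$-steps, with $R$ arbitrary, leads from $X_o$ to $X_u$. For fixed $h$, this condition is closed in $\alpha$, and for rational data its negation is c.e. ∎

**Remark 2.** By P22, D3 and D4, the robustly safe instances cannot be enumerated with any hyperarithmetical oracle. Thus no sound proof system with mechanically checkable proofs establishes all of them, even if every true sentence of first-order arithmetic is admitted as an axiom.

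Undecidability alone would allow every robustly safe system to have a simple certificate that is merely hard to check. The exact complexity rules this out.

**Theorem 3.** *There are a polynomial vector field on $\mathbb R^{69}$ with rational coefficients and two disjoint rational balls for which the system is robustly safe, and hence has a continuously differentiable barrier function satisfying (4), but for which the following hold.*

- **P31.** *If $B$ certifies robust safety, then $\{q\in\mathbb Q^{69}:B(q)\le0\}$ is not hyperarithmetical.*
- **P32.** *If $\epsilon$ is a margin and $h:\mathbb N\to\mathbb N_{\ge1}$ is hyperarithmetical, then $\min_{R\mathbb B}\epsilon<1/h(R)$ for infinitely many $R\in\mathbb N$.*

*In particular, no such $B$ and no margin is computable.*

*Proof.* Take the family of P22, whose robust-safety set is $S$. Let $S'$ be the set of $\alpha\in\mathbb N$ for which $\Sigma^\alpha$ has a hyperarithmetical rational certificate. By Proposition 3(b), $S'\subset S$. By D5, $S'$ is $\Pi^1_1$, while $S$ is not. Hence there is an integer $\alpha\in S\setminus S'$, and we consider the system $\Sigma^\alpha$.

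Property P31 follows from Proposition 3(a). If P32 failed, then after changing finitely many values of $h$ we would have $\epsilon\ge1/h(R)$ on $R\mathbb B$ for all $R$. Proposition 3(c) would give a rational certificate that is c.e. relative to $h$, and thus hyperarithmetical by D4. This contradicts $\alpha\notin S'$.

Finally, for a computable $B$, the set in P31 has a c.e. complement. A computable margin has computable positive lower bounds on the balls $R\mathbb B$. ∎

## 6 Examples

**Example 3 (Neural barrier functions).** For the system of Theorem 3, no feedforward network with ReLU, sigmoid, tanh or polynomial activations certifies robust safety. This holds for every size and for arbitrary, possibly noncomputable, real weights.

Indeed, suppose that such a network $B$ does. Then $K$ is definable with parameters in the real exponential field. Let $\delta(R)$ be the supremum of the numbers $\delta\in(0,1]$ such that no segment in $R\mathbb B$ from $K$ to its complement can be traversed at a constant velocity that stays within $\delta$ of $f$. This function is definable, and it is positive by Definition 3. Definable functions of one variable are eventually bounded by an iterate of the exponential [19]. Hence there is a computable $h$ with $1/h(R)<\delta(R)$ for all integers $R\ge1$. Then $K\cap\mathbb Q^n$ is a rational certificate with this $h$, and Proposition 3(b) contradicts P32.

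**Example 4 (Bounded right-hand side).** Replace $f$ by $\tilde f:=f/(1+|f|^2)$. This vector field is rational, real analytic and bounded, so its solutions exist for all time. By a change of time, $\epsilon$ is a margin for $\tilde f$ if and only if $(1+|f|^2)\epsilon$ is a margin for $f$, and the same functions $B$ certify robust safety for both. Thus P11, P12, P31 and P32 remain true for $\tilde f$. Assuming forward completeness of smooth dynamics therefore does not remove the obstruction.

## 7 Conclusion

For polynomial systems with balls as initial and unsafe sets, the two robust-safety notions of [1] have very different complexities. The uniform notion is arithmetical, while the non-uniform one is $\Sigma^1_1$-complete, and the barrier function provided by the converse theorem may necessarily be noncomputable. An effective converse theorem on unbounded regions therefore needs additional assumptions, for instance on how fast the margin decays. We have not optimized the dimension or estimated the degree, and the integer parameter in Theorem 3 is not exhibited explicitly. It remains open whether the same phenomena occur for planar or for quadratic vector fields.

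## Appendix

**Lemma 1 (Sparse words).** *For every $\Sigma^1_1$ set $A\subset\mathbb R^p$, there are uniformly effectively open sets $U^a$ for which (5) holds.*

*Proof.* Take $U_\sigma$ as in (3), increasing under extension. For $a=(k_0,\dots,k_J)$, let $U^a$ be the intersection of the finitely many $U_\sigma$ with $\sigma\in\mathbb N^J$ and $\sigma(j)\le k_{j+1}$ for all $j<J$.

If $\gamma$ witnesses $\alpha\in A$, let $N(k):=\max_{j\le k}\gamma(j)$. For an $N$-sparse word, $k_{j+1}>N(k_j)\ge\gamma(j)$, because $k_j\ge j$. Hence $U^a\subset U_{\gamma|J}$, and so $\alpha\notin U^a$.

Conversely, given $N$ as in (5), let $k_0:=4$ and $k_{j+1}:=\max\{N(k_j)+1,\,k_j+2\}$. Consider the finite sequences $\sigma$ such that $\alpha\notin U_\sigma$ and $\sigma(j)\le k_{j+1}$ for every index $j$. They form a finitely branching tree. The tree has a node of every length $J\ge1$, since $(k_0,\dots,k_J)$ is $N$-sparse. By König's lemma it has an infinite branch, which witnesses $\alpha\in A$. ∎

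**Lemma 2 (Diophantine test).** *Let $d\ge3$, let $O\subset\mathbb R^d$ be effectively open, and let $r:=d+13$. There are rational polynomials $L(W)\ge2$ and $T(q,W,y)$, with $T$ of degree at most two in $q\in\mathbb R^d$, that satisfy T1 and T2 with $q$ in place of $(\alpha,s)$.*

*Proof.* Let $E$ be the set of $(\mu_1,\mu')\in\mathbb Z\times\mathbb Z^d$ such that the closed ball with center $\mu'/(1+\mu_1^2)$ and radius $d/(1+\mu_1^2)$ lies in one of the rational balls enumerating $O$. This set is c.e. Take $D$ from D6 and an integer $d_0\ge\max\{1,\deg D\}$. Writing $W=(W_0,W_1,W',W'')\in\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R^{11}$, define the polynomial
$$P(q,W):=(W_0-6)^2+\Big[W_0^{d_0}D\Big(\frac{W_1}{W_0},\frac{W'}{W_0},\frac{W''}{W_0}\Big)\Big]^2+\frac{|(W_0^2+W_1^2)q-W_0W'|^2}{800\,d}.$$
For $W=2\pi(1,\mu_1,\mu',\mu'')$ and $c:=(2\pi)^4/800\in(1,2)$, we have
$$P=(2\pi-6)^2+(2\pi)^{2d_0}D(\mu_1,\mu',\mu'')^2+\frac cd\,|(1+\mu_1^2)q-\mu'|^2.$$

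This formula has two consequences.

(i) If $q\in O$, then $P(q,W^*)<1$ for some nonzero $W^*\in2\pi\mathbb Z^r$. Indeed, take $\mu_1$ large and let $\mu'$ be an integer vector nearest to $(1+\mu_1^2)q$. Then $(\mu_1,\mu')\in E$, so $D$ vanishes for some $\mu''$, and $P<0.1+c/4<1$.

(ii) If $P(q,\tilde W)<3$ for some $\tilde W\in2\pi\mathbb Z^r$, then $q\in O$. Indeed, the first term forces $\tilde W_0=2\pi$, and the second then forces $D=0$, so that $(\mu_1,\mu')\in E$. The third gives $|(1+\mu_1^2)q-\mu'|^2<3d\le d^2$.

If $P(q,W)<1$, then $W_0>5$, and the third term bounds $|q|$ by a constant times $1+|W|^2$. Hence there is a polynomial $L(W)=C_1(1+|W|^2)^{C_2}\ge2$, with $C_1,C_2\in\mathbb N$, such that
$$|\nabla_WP(q,\tilde W)|\le L(W)\qquad\text{whenever }P(q,W)<1\text{ and }|\tilde W-W|\le1.$$
Let $T:=P(q,W)+L(W)^2|y|^2-1$. Then T1 is (i).

Under the hypotheses of T2, we have $P(q,W)<1$ and $|y|<1/L(W)$. Therefore $|e^{\mathrm iW}-1|<1/L(W)$. Since $|e^{\mathrm it}-1|\ge\frac2\pi\operatorname{dist}(t,2\pi\mathbb Z)$, there is $\tilde W\in2\pi\mathbb Z^r$ with $|\tilde W-W|\le2/L(W)\le1$. The gradient bound gives $P(q,\tilde W)<3$, and (ii) applies. ∎

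The next lemma is a localized form of the argument behind [1, Theorem 1].

**Lemma 3 (Strict barriers).** *Let $g$ be a continuous vector field on $\mathbb R^d$, let $Z\subset\mathbb R^d$ be closed, and let $V$ be continuously differentiable near $Z$, with $\langle\nabla V,g\rangle<0$ on $Z\cap\{V=1\}$. Then there is a bound $\epsilon$ on $\mathbb R^d$ such that no $\epsilon$-solution contained in $Z$ leads from $\{V\le1\}$ to $\{V>1\}$.*

*Proof.* Extend $-\langle\nabla V,g\rangle/(2|\nabla V|)$ from the closed set $Z\cap\{V=1\}$ to a bound $\epsilon$. Then $\langle\nabla V,g\rangle+\epsilon|\nabla V|<0$ near that set. Along an offending solution, $V$ would decrease just after the last time at which $V\le1$, which is impossible. ∎

**Lemma 4 (Removing two slits).** *Let $g$ be a polynomial vector field on $\mathbb R^d$, let $b_j$ and $T_j$, $j=1,2$, be polynomials, and let $\Omega:=\mathbb R^d\setminus\bigcup_j\{b_j=0,\ T_j\ge0\}$. For $(z,v)\in\mathbb R^d\times\mathbb R^2$, let*
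$$H_j:=v_j^2b_j^2-2T_jv_j-1,\qquad\lambda_j:=v_j^2b_j^2+1+H_j,$$
*and let $\hat g$ be the polynomial vector field*
$$\dot z=\lambda_1\lambda_2\,g(z),\qquad\dot v_j=-\lambda_{3-j}\,v_j\big(\langle\nabla_zH_j,g\rangle+H_j\big).\tag{13}$$
*Let $M:=\{v_j>0,\ |H_j|\le\frac12,\ j=1,2\}$, and let $\bar v_j:=1\big/\big(\sqrt{T_j^2+b_j^2}-T_j\big)$ on $\Omega$.*

*(a) For every bound $\epsilon$ on $\Omega$, there is a bound $\hat\epsilon$ on $\mathbb R^{d+2}$ such that the $z$-component of every $\hat\epsilon$-solution of $\hat g$ starting in $M$ is, after a change of time, an $\epsilon$-solution of $g$ in $\Omega$.*

*(b) For every bound $\hat\epsilon$ on $\mathbb R^{d+2}$, there is a bound $\epsilon$ on $\Omega$ such that, for every $\epsilon$-solution $\phi$ of $g$ in $\Omega$, the curve $(\phi,\bar v(\phi))$ is, after a change of time, an $\hat\epsilon$-solution of $\hat g$.*

*Proof.* Since $\lambda_j=v_j\,\partial H_j/\partial v_j$, we have
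$$\langle\nabla H_j,\hat g\rangle=-\lambda_1\lambda_2H_j.\tag{14}$$

For (a), note that $H_j=-1$ when $v_j=0$. Hence both $M$ and $Z:=\{v_j>0,\ |H_j|\le\frac34,\ j=1,2\}$ are closed, and $M$ lies in the interior of $Z$. On $Z$, we have $\lambda_j\ge\frac14$. Using (14), apply Lemma 3 to $4H_1^2$ and to $4H_2^2$ on $Z$. This gives a bound $\hat\epsilon$ under which $M$ is forward invariant.

If $b_j=0$, $T_j\ge0$ and $v_j>0$, then $H_j\le-1$. Thus $z\in\Omega$ for all $(z,v)\in M$. Since $M$ is closed, we may decrease $\hat\epsilon$ so that $\hat\epsilon(z,v)\le\lambda_1\lambda_2\,\epsilon(z)$ on $M$. Every $\hat\epsilon$-solution starting in $M$ then satisfies $\dot z\in\lambda_1\lambda_2\,(g(z)+\epsilon(z)\mathbb B)$, which proves (a).

For (b), the functions $\bar v_j$ are smooth and positive on $\Omega$, and $H_j(z,\bar v(z))=0$. On the graph of $\bar v$, we have $\lambda_j\ge1$, and so $\partial H_j/\partial v_j\ne0$. By (14), $\hat g$ is tangent to this graph. Hence $\hat g=\lambda_1\lambda_2\,(g,\ \bar v'g)$ there, where $\bar v'$ is the Jacobian of $\bar v$. It suffices to take
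$$\epsilon(z):=\frac{\hat\epsilon(z,\bar v(z))}{\lambda_1\lambda_2\,(1+|\bar v'(z)|)},$$
with $\lambda_1\lambda_2$ evaluated at $(z,\bar v(z))$, and to change time by the factor $\lambda_1\lambda_2$. ∎
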